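\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Conditionally pure birth processes with one or several change points;
sharp conditions for an inequality on the stochastic intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study counting processes that are pure birth processes given some hidden
change points, each of which raises the birth rates. We ask when later arrivals
yield a larger stochastic intensity. For one change point with an arbitrary law
we find an explicit condition that is sufficient and, outside degenerate cases,
necessary. It shows that the inequality stated by De Santis and Spizzichino
needs an additional hypothesis. Under an analogous condition and three shape
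conditions on the rates, we prove the inequality, and a likelihood ratio version
of it, for any number of change points with the order statistic property. We
also characterize the strictly increasing rates for which it holds under every
such prior, provided that there are at most two change points, or the rates have
product form, or they are log-concave in the number of change points.
\end{abstract}

MSC 2020 \textit{subject classification}: 60G55, 60E15, 60J27, 60K10, 90B25.

\section{Introduction}

The subject of this paper is a simple counting process $\{N_t\}_{t\ge0}$ whose
rates change at some unobservable random times, the \textit{change points}. Let
$X_t$ be the number of change points in $[0,t)$, counted with multiplicity. Its
values are integers $x$ with $0\le x\le m$, where $1\le m\le\infty$. Given the
whole path of $X$, the process $N$ starts from $0$ and jumps from $k$ to $k+1$,
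at time $t$, with rate $\lambda_{X_t}(k)$. We always assume
\begin{equation}\label{incr}
0<\lambda_0(k)\le\lambda_1(k)\le\lambda_2(k)\le\cdots .
\end{equation}
The words ``increasing'' and ``decreasing'' are used in the weak sense.

By a \textit{prior} we mean a law of $X$ with the order statistic property. That
is, there is a locally finite measure $G$ on $[0,\infty)$ such that, given
$X_t=x$, the change points in $[0,t)$ are distributed as an ordered sample of
size $x$ from the normalized restriction of $G$ to $[0,t)$. (If $G[0,t)=0$, then
$X_t=0$.) This covers a single change point $U$ with arbitrary law $G$, a fixed
or independent random number of i.i.d.\ change points, and all non-homogeneous
Poisson and mixed Poisson processes of change points.

Let $T_1<T_2<\cdots$ be the arrival times of $N$. After a history
\[
h_t=\{T_1=t_1,\dots,T_n=t_n,\,T_{n+1}>t\},\qquad 0<t_1<\dots<t_n<t,
\]
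the intensity of $N$ in its own filtration is
\[
\mu_t(h_t)=\sum_x\lambda_x(n)\,P(X_t=x\,|\,h_t).
\]
The conditional probabilities are given by Bayes' formula (\ref{bayes}). If
$m=\infty$, we consider only histories of finite likelihood and allow
$\mu_t=\infty$. For two histories with $n$ arrivals in $[0,t]$, the notation
$h''_t\unrhd h'_t$ means that $t''_i\ge t'_i$ for all $i$. The inequality we are
concerned with is
\begin{equation}\label{main}
\mu_t(h''_t)\ge\mu_t(h'_t)\qquad\text{whenever } h''_t\unrhd h'_t .
\end{equation}

For $m=1$ the model is the conditionally pure birth process of De Santis and
Spizzichino \cite{DS}. Their Theorem~1 asserts (\ref{main}) under (\ref{incr})
alone. Their argument covers the case where $\lambda_1(k)-\lambda_0(k)$ increases
with $k$, but the general assertion is false (Remark~\ref{counter}). We determine
its exact range of validity and extend it to several change points.

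For $x\ge1$ put
\[
d_x(k)=\lambda_x(k)-\lambda_{x-1}(k),\qquad
r_x(k)=\frac{\lambda_x(k)}{\lambda_{x-1}(k)},\qquad
w_x(k)=\frac{x\,d_x(k)}{\lambda_x(k)},
\]
and put $w_0(k)=0$. We use three shape conditions, all of which hold
automatically when $m=1$:
\begin{itemize}
\item[(C1)] $d_x(k)$ is increasing in $x$ (convexity);
\item[(C2)] $w_x(k)$ is increasing in $x$ (increasing elasticity);
\item[(C3)] $r_x(k)$ is decreasing in $x$ (log-concavity).
\end{itemize}
The prior enters our condition through a single number. Let $g$ be the density
of the absolutely continuous part of $G$. When $G[0,t)>0$, set
\[
\psi(s)=\int_{[0,s)}e^{-d_1(0)(s-u)}\,G(du),\qquad
\kappa_t=\operatorname*{ess\,inf}_{s<t:\ \psi(s)>0}\frac{g(s)}{\psi(s)}
\in[0,\infty).
\]
Empty products are equal to $1$.

\begin{theorem}\label{t1}
Fix a prior, an integer $n\ge1$ and a time $t$ with $G[0,t)>0$. Assume
{\rm(C1)--(C3)} for $k\le n$, and consider the condition
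\begin{equation}\label{crit}
\big[d_x(k)-d_x(k+1)\big]\prod_{i=0}^{k-1}r_x(i)\le
\kappa_t\big[w_x(k)-w_{x-1}(k)\big]
\quad\text{for all } x\ge1,\ 0\le k<n.
\end{equation}
\begin{itemize}
\item[a)] If (\ref{crit}) holds, then (\ref{main}) holds for all histories with
$n$ arrivals in $[0,t]$. Moreover, $P(X_t=x\,|\,h''_t)/P(X_t=x\,|\,h'_t)$ is
increasing in $x$ on the support of $X_t$.
\item[b)] Let $m=1$, $d_1(n)>0$ and $0<P(X_t=1)<1$. If (\ref{main}) holds for all
histories with $n$ arrivals in $[0,t]$, then (\ref{crit}) holds.
\end{itemize}
\end{theorem}

In the cases with $m=1$ that are excluded in b), the intensity does not depend
on $t_1,\dots,t_n$. So Theorem~\ref{t1} settles the problem for one change point.

We say that (\ref{main}) is \textit{universal} for given rates if it holds for
every prior with values in $\{0,\dots,m\}$, every $t$ and every $n$.

\begin{theorem}\label{t2}
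Let the inequalities (\ref{incr}) be strict. If (\ref{main}) is universal, then
{\rm(C1)} holds for all $k$, and
\begin{gather}
d_x(k)\le d_x(k+1)\quad\text{for all } x\ge1,\ k\ge0,\label{super}\\
w_x(k)\Big/\prod_{i=j}^{k-1}r_x(i)\ \text{ is increasing in } x\ge1,
\quad\text{for all } 0\le j\le k.\label{nec}
\end{gather}
Conversely, these three conditions imply that (\ref{main}) is universal in each
of the following cases:
\begin{itemize}
\item[a)] {\rm(C3)} holds for all $k$; here (\ref{nec}) is equivalent to
{\rm(C2)};
\item[b)] the rates have the product form $\lambda_x(k)=\beta_k\ell_x$; here
(\ref{nec}) is equivalent to {\rm(C2)} and {\rm(C3)} together;
\item[c)] $m\le2$.
\end{itemize}
\end{theorem}

The next two remarks relate these results to \cite{DS}.

\begin{remark}\label{counter}
Let $m=1$ and let $U$ be exponential with mean $1$. Take $\lambda_0(0)=2$,
$\lambda_1(0)=4$, and $\lambda_0(k)=1$, $\lambda_1(k)=2$ for $k\ge1$. After a
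single arrival at $s<t$, the posterior odds of $\{U<t\}$ are
\[
e^{t}\Big[\int_0^s 2e^{-2(s-u)-(t-s)}e^{-u}\,du+\int_s^t e^{-(t-u)}e^{-u}\,du\Big]
=2(1-e^{-s})+t-s .
\]
This is strictly decreasing in $s$ for $s>\log2$, and hence so is $\mu_t$,
contrary to Theorem~1 of \cite{DS}.

The proof in \cite{DS} first assumes that $d_1(k)$ is strictly increasing, and
then removes this assumption by a random change of time. The gap is in the second
step. The clock runs at a speed $\gamma_k$ after $k$ arrivals, so a constant
hazard $\nu$ of $U$ becomes $\nu/\gamma_k$. This depends on the arrivals, and
formula (34) of \cite{DS}, on which the first step rests, no longer applies.
\end{remark}

\begin{remark}
Several change points produce obstructions that one change point does not.
Suppose that the rates do not depend on $k$. For $m=1$, (\ref{main}) is then
always universal. For $m=2$ and $\lambda_0<\lambda_1<\lambda_2$, it is universal
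if and only if
\[
\sqrt{\lambda_0\lambda_2}\le\lambda_1\le\frac{\lambda_0+\lambda_2}{2}.
\]
Indeed, these inequalities are (C3) and (C1), and (C1) gives
$w_2=2d_2/(\lambda_1+d_2)\ge2d_1/(\lambda_1+d_1)\ge w_1$.
\end{remark}

Section~\ref{s2} introduces an unnormalized form of the conditional law of $X_t$
and shows that (C1) and (C3) make it log-concave. In Section~\ref{s3} this fact
is used to control the effect of delaying one arrival, which leads to
Theorem~\ref{t1}. Section~\ref{s4} contains the proof of Theorem~\ref{t2}. In
Section~\ref{s5} we give examples and compare histories with different numbers
of arrivals, a question raised at the end of \cite{DS}.

The idea of moving one arrival at a time is taken from \cite{DS}. For an
exponential change point and rates not depending on $k$, see \cite{HJ}. Counting
process likelihoods and filters are treated in \cite{Br}, and the order statistic
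property in \cite{Fe}. That totally positive kernels, and filters built from
them, preserve the likelihood ratio order is classical; see \cite{Ka} and
\cite[Sect.~4.3]{Kr}.

\section{An unnormalized filter}\label{s2}

Fix a history $h_t$ with $n$ arrivals, and let $N(s)=\#\{i:t_i<s\}$. For
$u=(u_1,\dots,u_x)\in[0,t)^x$ let $X(s)=\#\{j:u_j<s\}$. The likelihood of $h_t$,
given that the change points in $[0,t)$ are $u_1,\dots,u_x$, is
\begin{equation}\label{lik}
L(h_t\,|\,u)=\prod_{i=1}^n\lambda_{X(t_i)}(i-1)\,
\exp\Big(-\int_0^t\lambda_{X(s)}(N(s))\,ds\Big).
\end{equation}
Define the vector $a(h_t)$ and, when $G[0,t)>0$, the ratios $q_x(h_t)$, $x\ge1$,
by
\[
a_x(h_t)=\int_{[0,t)^x}L(h_t\,|\,u)\,G^{\otimes x}(du),\qquad
q_x(h_t)=\frac{a_x(h_t)}{a_{x-1}(h_t)} .
\]
Here $a_0$ is the likelihood with no change point. These definitions make sense
for any locally finite measure $G$. By the order statistic property,
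\begin{equation}\label{bayes}
P(X_t=x\,|\,h_t)\ \propto\ P(X_t=x)\,G[0,t)^{-x}\,a_x(h_t).
\end{equation}

\begin{remark}\label{reduce}
Suppose that $q_x(h''_t)\ge q_x(h'_t)$ for all $x\ge1$. By (\ref{bayes}), the
ratio of the two conditional laws of $X_t$ is increasing in $x$. These laws are
then stochastically ordered. If the two histories have the same number of
arrivals, (\ref{incr}) gives $\mu_t(h''_t)\ge\mu_t(h'_t)$.
\end{remark}

Let $\emptyset_s$ be the history with no arrival in $[0,s]$, and let $G[0,s)>0$.
Then $q_1(\emptyset_s)=\psi(s)$. If $h_s$ has $k$ arrivals and all of them tend
to $s$ from below, bounded convergence in (\ref{lik}) gives
\begin{equation}\label{corner}
q_x(h_s)\longrightarrow q_x(\emptyset_s)\prod_{i=0}^{k-1}r_x(i).
\end{equation}

We next describe the evolution of $a$. Products and quotients of vectors are
taken coordinatewise. Let $\Lambda_k$ be the diagonal matrix with entries
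$\lambda_x(k)$, and for $c>0$ put
\[
(Dv)_x=x\,v_{x-1},\qquad (B_cv)_x=\sum_{j=0}^x\binom xj c^{x-j}v_j ,
\]
with $(Dv)_0=0$. All our matrices are lower triangular, so only finite sums
occur, even when $m=\infty$.

For $s<t$, let $h_s$ consist of the arrivals of $h_t$ strictly before $s$.
Splitting the change points into those in $[0,s)$ and those in $[s,t)$, we get
\[
a(h_t)=K(s,t)\,a(h_s),\qquad
K_{xj}(s,t)=\binom xj\int_{[s,t)^{x-j}}L^j_{s,t}\,dG^{\otimes(x-j)}\quad(j\le x).
\]
Here $L^j_{s,t}$ is the factor of (\ref{lik}) contributed by $[s,t)$ when $j$
change points precede $s$, and $a(h_0)=(1,0,0,\dots)$. The same splitting shows
that these matrices multiply over adjacent intervals. Two cases will be used.

If $G$ has finite support, $K(s,t)$ is a product, in chronological order, of
three kinds of factors. A waiting period of length $\tau$ with $k$ past arrivals
contributes $e^{-\tau\Lambda_k}$. The $(k+1)$-th arrival contributes $\Lambda_k$.
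An atom of mass $c$ contributes $B_c$. (If an arrival falls on an atom, the
arrival acts first.)

If $G$ has a continuous density $g$, a short interval of length $\tau$ adjacent
to $s$, with $k$ past arrivals and no new one, contributes
\begin{equation}\label{gen}
I+\tau\big(g(s)D-\Lambda_k\big)+o(\tau).
\end{equation}

Let $K$ be a nonnegative lower triangular matrix with positive diagonal. We call
$K$ \textit{order preserving} if $K(fv)/Kv$ is increasing whenever $v$ is a
positive vector and $f$ is an increasing real vector. Positive diagonal matrices
have this property. It is inherited by products, and by entrywise limits with
positive diagonal. A positive vector $v$ is log-concave if $v_{x+1}/v_x$ is
decreasing.

The following lemma is known; part b) is a special case of Walkup's theorem on
binomial convolutions \cite{Wa}. We include the short proof.

\begin{lemma}\label{pascal}
{\rm a)} $B_c$ is order preserving. {\rm b)} If $v$ is positive and log-concave,
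so is $B_cv$.
\end{lemma}

\begin{proof}
a) The $x$-th coordinate of $B_c(fv)/B_cv$ is the mean of $f$ under the law
$p_x(j)\propto\binom xj c^{-j}v_j$. On $0\le j\le x$ the ratio
$p_{x-1}(j)/p_x(j)$ is proportional to $x-j$. Hence $p_x$ is stochastically
larger than $p_{x-1}$.

b) Put $f_j=v_{j+1}/v_j$. Pascal's rule gives
$(B_cv)_{x+1}=c\,(B_cv)_x+(B_c(fv))_x$. Divide by $(B_cv)_x$ and apply a) to
$-f$.
\end{proof}

\begin{proposition}\label{filter}
Let $h_t$ have $n$ arrivals and let $G[0,t)>0$.
\begin{itemize}
\item[a)] $K(s,t)$ is order preserving.
\item[b)] If {\rm(C1)} and {\rm(C3)} hold for $k\le n$, then $q_x(h_t)$ is
decreasing in $x$.
\item[c)] If $m=2$ and {\rm(C1)} holds for $k\le n$, then
\[
\frac{q_1(h_t)}{q_2(h_t)}\ge\eta_n:=
\min_{0\le j\le n}\prod_{i=j}^{n-1}\frac{r_1(i)}{r_2(i)} .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Round each change point down to a finite grid containing $0$, $s$, $t$ and all
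the $t_i$. This leaves every $X(t_i)$ unchanged, and the exponent in (\ref{lik})
is continuous in $u$. As the mesh tends to $0$, the entries of $K(s,t)$ and
$a(h_t)$ for the rounded measure therefore converge to the original ones. So we
may assume that $G$ has finite support.

a) This follows from the product representation and Lemma~\ref{pascal}~a).

b) Before the first atom, $a$ is a multiple of $(1,0,0,\dots)$. The first atom
turns it into a geometric sequence, which is log-concave. Every later factor
preserves log-concavity: $e^{-\tau\Lambda_k}$ by (C1), $\Lambda_k$ by (C3), and
$B_c$ by Lemma~\ref{pascal}~b).

c) We follow the ratio $q_1/q_2=a_1^2/(a_0a_2)$, noting that $\eta_k\le1$ for all
$k$. The ratio equals $1$ just after the first atom. A factor $B_c$ leaves
$a_1^2-a_0a_2$ unchanged and increases $a_0a_2$, so it moves the ratio towards
$1$. A waiting period multiplies the ratio by $e^{\tau(d_2(k)-d_1(k))}\ge1$. The
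$(k+1)$-th arrival multiplies it by $r_1(k)/r_2(k)$, and
$\eta_{k+1}=\min\{1,\eta_k\,r_1(k)/r_2(k)\}$. The bound is thus preserved at each
step.
\end{proof}

\section{Smooth approximations and proof of Theorem \ref{t1}}\label{s3}

We first compute the effect of delaying one arrival when $G$ has a regular
density. A smoothing argument will then reduce the general case to this one.

\begin{proposition}\label{delay}
Let $G$ have a continuous positive density on $[0,t]$. Let $h_t$ have more than
$k$ arrivals, and put $s=t_{k+1}$. Define
\begin{equation}\label{f}
f_x=g(s)\,\frac{w_x(k)}{q_x(h_s)}+\lambda_x(k+1)-\lambda_x(k),
\end{equation}
where the first term is $0$ for $x=0$. If $f$ is increasing, then
$\partial q_x(h_t)/\partial t_{k+1}\ge0$ for all $x\ge1$.
\end{proposition}

\begin{proof}
Put $v=a(h_s)$ and $K=\lim_{y\downarrow s}K(y,t)$, so that $a(h_t)=K\Lambda_kv$.
Keep the other arrivals fixed. By (\ref{gen}),
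\[
\frac{\partial v}{\partial s}=\big(g(s)D-\Lambda_k\big)v,\qquad
\frac{\partial K}{\partial s}=-K\big(g(s)D-\Lambda_{k+1}\big).
\]
Therefore
\[
\frac{\partial a(h_t)}{\partial s}
=K\big[g(s)(\Lambda_kD-D\Lambda_k)+(\Lambda_{k+1}-\Lambda_k)\Lambda_k\big]v .
\]
The commutator is given by
\begin{equation}\label{comm}
\big((\Lambda_kD-D\Lambda_k)v\big)_x=x\,d_x(k)\,v_{x-1}
=\frac{w_x(k)}{q_x(h_s)}\,(\Lambda_kv)_x\qquad(x\ge1),
\end{equation}
and it vanishes at $x=0$. Hence
\[
\frac{\partial\log a(h_t)}{\partial s}=\frac{K(f\,\Lambda_kv)}{K(\Lambda_kv)} .
\]
This vector is increasing by Proposition~\ref{filter}~a). Its successive
differences are the derivatives of $\log q_x(h_t)$.
\end{proof}

If $h''_t\unrhd h'_t$, we can pass from $h'_t$ to $h''_t$ by delaying the last
arrival, then the last but one, and so on. The arrival times stay strictly
ordered along the way. Nonnegative partial derivatives at all histories thus
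imply $q_x(h''_t)\ge q_x(h'_t)$.

\begin{lemma}\label{smooth}
Let $\kappa\ge0$, and let $G$ satisfy $g\ge\kappa\psi$ a.e.\ on $(0,t)$. There
are measures $G_\varepsilon$, with continuous positive densities $g_\varepsilon$
and associated functions $\psi_\varepsilon$, such that
$g_\varepsilon\ge\kappa\psi_\varepsilon$ on $[0,t]$ and such that, for every
$h_t$, the vector $a(h_t)$ of $G_\varepsilon$ converges coordinatewise to that of
$G$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
Let $\phi_\varepsilon$ be a continuous probability density on $\mathbb R$ that
vanishes outside $[0,\varepsilon]$, and put
\[
g_\varepsilon(s)=\int\phi_\varepsilon(s-u)\,G(du)+\varepsilon e^{\kappa s}.
\]
Set $\psi=0$ on the negative half-line. Since convolutions commute,
\[
\psi_\varepsilon(s)=(\phi_\varepsilon*\psi)(s)
+\varepsilon\int_0^se^{-d_1(0)(s-u)}e^{\kappa u}\,du .
\]
We have $G(du)\ge\kappa\psi(u)\,du$ on $[0,t)$, and
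$\kappa\int_0^se^{\kappa u}du\le e^{\kappa s}$. A term by term comparison gives
$g_\varepsilon\ge\kappa\psi_\varepsilon$ on $[0,t]$.

The convolution moves each change point to the right by at most $\varepsilon$.
The function $u\mapsto L(h_t\,|\,u)1_{[0,t)^x}(u)$ is bounded and jointly
right-continuous, and the added term has mass $O(\varepsilon)$ on $[0,t)$. The
convergence of $a(h_t)$ follows by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
a) Let $\kappa$ be the value of $\kappa_t$ for the given prior. By
Remark~\ref{reduce}, it suffices to show that each $q_x(h_t)$ is increasing in
the arrival times. By Lemma~\ref{smooth}, it suffices to do so for a measure $G$
with a continuous positive density satisfying $g\ge\kappa\psi$ on $[0,t]$.

We prove by induction on $j\le n$ that this monotonicity holds for histories with
$j$ arrivals on every interval $[0,t']$ with $t'\le t$. There is nothing to prove
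for $j=0$. Assume the claim for all $k<j$, and let $h_s$, $s\le t$, have $k<j$
arrivals. Moving all of them towards $s$ increases $q_x$. By (\ref{corner}) and
Proposition~\ref{filter}~b),
\begin{equation}\label{bound}
q_x(h_s)\le q_x(\emptyset_s)\prod_{i=0}^{k-1}r_x(i)
\le\psi(s)\prod_{i=0}^{k-1}r_x(i).
\end{equation}
Proposition~\ref{filter}~b) also gives
$w_{x-1}(k)/q_{x-1}(h_s)\le w_{x-1}(k)/q_x(h_s)$ for $x\ge2$. Hence, for all
$x\ge1$, the vector (\ref{f}) satisfies
\begin{align*}
f_x-f_{x-1}
&\ge g(s)\,\frac{w_x(k)-w_{x-1}(k)}{q_x(h_s)}-\big[d_x(k)-d_x(k+1)\big]\\
&\ge\kappa\,\frac{w_x(k)-w_{x-1}(k)}{\prod_{i=0}^{k-1}r_x(i)}
-\big[d_x(k)-d_x(k+1)\big]\ \ge\ 0 .
\end{align*}
The second inequality uses (C2) and (\ref{bound}), and the third is (\ref{crit}).
By Proposition~\ref{delay}, all the partial derivatives of $q_x$ are nonnegative
at histories with $j$ arrivals. This completes the induction.

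b) Here $m=1$, and we drop the subscript $1$ from $d$, $r$, $w$ and $q$. Under
the hypotheses, $\mu_t(h_t)$ is a strictly increasing function of
$q(h_t)=\int_{[0,t)}R\,dG$, where
\begin{equation}\label{R}
R(u)=\prod_{i:\,t_i>u}r(i-1)\,\exp\Big(-\int_u^td(N(y))\,dy\Big).
\end{equation}
Fix $k<n$. Take $s\in(0,t)$ such that $\psi(s)>0$ and $G[s,s+\tau)/\tau\to g(s)$
as $\tau\downarrow0$; the latter holds for almost every $s$. Consider a history
with $n$ arrivals and $t_{k+1}=s$, and delay this arrival to $s+\tau$.

For $u<s$, the delay multiplies $R(u)$ by $e^{-\tau[d(k)-d(k+1)]}$. For
$s\le u<s+\tau$, it multiplies $R(u)$ by $r(k)(1+O(\tau))$. For larger $u$, it
leaves $R(u)$ unchanged. Before the delay we have
$\int_{[0,s)}R\,dG=r(k)R(s)q(h_s)$. So the right derivative of $q(h_t)$ in
$t_{k+1}$ equals
\[
r(k)R(s)\Big\{w(k)g(s)-\big[d(k)-d(k+1)\big]q(h_s)\Big\}.
\]
By (\ref{main}) it is nonnegative. Letting $t_1,\dots,t_k$ tend to $s$ and using
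(\ref{corner}), we obtain
\[
\big[d(k)-d(k+1)\big]\prod_{i=0}^{k-1}r(i)\le w(k)\,\frac{g(s)}{\psi(s)} .
\]
Taking the essential infimum over $s$ gives (\ref{crit}).
\end{proof}

\section{Atomic priors and proof of Theorem \ref{t2}}\label{s4}

The necessary conditions come from moving an arrival across a small atom of $G$.

\begin{proof}[Proof of Theorem \ref{t2}]
Assume that (\ref{main}) is universal. Let $G$ be a nonzero finite measure
concentrated on $(0,t)$, and fix $x\ge1$. Take either $x-1$ or $x$ change points,
with equal probabilities, i.i.d.\ with law proportional to $G$. Since $d_x(n)>0$,
the intensity is then a strictly increasing function of $q_x(h_t)$. Thus every
$q_x(h_t)$ is increasing in the arrival times, for every such $G$.

First take $G=\delta_u$ with $0<u<t_1$. Then
$\partial\log q_x(h_t)/\partial t_{k+1}=d_x(k+1)-d_x(k)$, and (\ref{super})
follows.

Next take $G=\delta_u+c\,\delta_s$ with $0<u<s$. Let $h_s$ have $j$ arrivals in
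$(0,u)$ and $k-j$ arrivals in $(u,s)$, and put $v=a(h_s)$. Then
\begin{equation}\label{qatom}
q_x(h_s)=\prod_{i=j}^{k-1}r_x(i)\,\exp\Big(-\int_u^sd_x(N(y))\,dy\Big).
\end{equation}
For small $\tau>0$ put $t=s+2\tau$, and add one more arrival, at $s-\tau$ to form
$h'_t$ and at $s+\tau$ to form $h''_t$. As $\tau\downarrow0$,
\[
a(h'_t)\to B_c\Lambda_kv,\qquad a(h''_t)\to\Lambda_kB_cv .
\]
So the quotient $\Lambda_kB_cv/B_c\Lambda_kv$ is increasing. Since
$B_c=I+cD+O(c^2)$ entrywise, (\ref{comm}) shows that its $x$-th coordinate is
$1+c\,w_x(k)/q_x(h_s)+O(c^2)$. Letting $c\downarrow0$, we find that
$w_x(k)/q_x(h_s)$ is increasing in $x\ge1$.

Letting $s-u\to0$ in (\ref{qatom}) now gives (\ref{nec}). For $j=k$ we find that
$w_x(k)e^{(s-u)d_x(k)}$ is increasing in $x\ge1$. Since $w_x(k)>0$, letting
$s-u\to\infty$ gives (C1).

We turn to the converse. If $G[0,t)=0$ there is nothing to prove, so let
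$G[0,t)>0$.

a) Condition (\ref{nec}) with $j=k$ is (C2), and (C2) and (C3) together imply
(\ref{nec}). By (\ref{super}) the left side of (\ref{crit}) is nonpositive, and
by (C2) the right side is nonnegative. So Theorem~\ref{t1}~a) applies to every
prior.

b) Here $r_x$ and $w_x$ do not depend on $k$. Condition (\ref{nec}) says that
$w_xr_x^{-k}$ is increasing in $x\ge1$ for every $k$. Taking $k=0$ gives (C2),
and letting $k\to\infty$ gives (C3). We are therefore in case a).

c) The case $m=1$ is contained in a), so let $m=2$. By Lemma~\ref{smooth} with
$\kappa=0$, it suffices to prove the monotonicity of $q_1$ and $q_2$ when $G$ has
a continuous positive density. Condition (\ref{nec}) says that
$w_1(k)/w_2(k)\le\eta_k$. By Proposition~\ref{filter}~c),
\[
0\le\frac{w_1(k)}{q_1(h_s)}\le\frac{w_2(k)}{q_2(h_s)}
\]
for every $h_s$ with $k$ arrivals. Together with (\ref{super}), this shows that
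the vector (\ref{f}) is increasing. Proposition~\ref{delay} and
Remark~\ref{reduce} complete the proof.
\end{proof}

\begin{remark}
Suppose that $m<\infty$ and that the rates do not depend on $k$. Then the
necessity part needs only priors with exactly $m$ i.i.d.\ change points. Indeed,
let $h''_t\unrhd h'_t$ and $q_x(h''_t)<q_x(h'_t)$ for some $G$ concentrated on
$(0,t)$, which we rescale to have mass $1/2$. Put $\tau=(\log r_x)/d_x$. Extend
both histories by the same $j$ arrivals in $(t,t+j\tau)$, and place the remaining
mass after $t+j\tau$. The extension multiplies $a_y$ by
$(\lambda_ye^{-\tau\lambda_y})^j$, which is maximal exactly at $y=x-1$ and $y=x$.
As $j\to\infty$, both conditional laws concentrate on these two values, with
their odds unchanged. So (\ref{main}) fails for large $j$.
\end{remark}

\section{Discussion and concluding remarks}\label{s5}

We illustrate the two theorems with models from reliability theory.

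\medskip
\textbf{Example} \textit{(Components in a common environment)}. Consider $p$
components that are independent given the environment. The environment has
$m<\infty$ independent exponential change points with rate $\nu$. Each component
has failure rate $\rho r^x$ after $x$ changes, where $r>1$. Thus
$\lambda_x(k)=(p-k)\rho r^x$, and (C1)--(C3) hold for $k<p$. Rates with $k>n$
play no role in Theorem~\ref{t1}, so the theorem applies for $1\le n<p$. We have
\[
\frac{\psi(s)}{g(s)}=\int_0^se^{-(d_1(0)-\nu)y}\,dy,
\]
so $\kappa_t$ decreases to $(d_1(0)-\nu)^+$ as $t\to\infty$. Hence (\ref{crit})
holds for all $t$ if and only if
\begin{equation}\label{rel}
r^{m+n-1}\le p(r-1)-\nu/\rho .
\end{equation}
Under (\ref{rel}), $n$ recent failures are always at least as alarming as $n$
earlier ones.

For $m=1$ this is the standard change-point model discussed in \cite{DS}, with
constant failure rates, and (\ref{rel}) is also necessary. For $p=2$ it reads
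$r\ge2+\nu/\rho$. For $p\ge3$ and $n=p-1$ it fails for all values of the
parameters, because
\[
r^{p-1}\ge1+(p-1)(r-1)+(r-1)^2>p(r-1).
\]

\medskip
\textbf{Example} \textit{(Hidden shocks)}. Let the change points be unobserved
shocks, each of which damages the system. The additive rates
$\lambda_x(k)=\alpha_k+\beta_kx$ and the multiplicative rates
$\lambda_x(k)=\beta_kr^x$, with $\alpha_k,\beta_k>0$ and $r>1$, satisfy
(C1)--(C3). By Theorem~\ref{t2}, in both models (\ref{main}) is universal if and
only if $\beta_k$ is increasing. With $m=\infty$, it then holds in particular for
every mixed non-homogeneous Poisson process of shocks.

\medskip
It is observed in \cite{DS} that further assumptions are needed to compare
histories with different numbers of arrivals. For one change point we can find
the exact assumptions under which the comparison holds for every prior. Write
$h''_t\succeq h'_t$ if, for every $s$, the history $h''_t$ has at least as many
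arrivals in $[s,t]$ as $h'_t$. Consider the property
\begin{equation}\label{full}
\mu_t(h''_t)\ge\mu_t(h'_t)\quad\text{for every prior, every $t$ and all }
h''_t\succeq h'_t .
\end{equation}

\begin{proposition}
{\rm a)} If the rates do not depend on $k$ and satisfy {\rm(C1)--(C3)}, then
(\ref{full}) holds.

{\rm b)} Let $m=1$, write $d=d_1$ and $r=r_1$, and assume $d(k)>0$ for all $k$.
Put $\theta_k=\min_{j\le k}r(k)/r(j)$ if $d(k+1)=d(0)$, and $\theta_k=0$
otherwise. Then (\ref{full}) holds if and only if $d(k)$ is increasing and
\begin{equation}\label{add}
\lambda_0(k+1)-\lambda_0(k)\ge d(k)\,
\frac{1-\sqrt{\theta_k}}{1+\sqrt{\theta_k}}\qquad\text{for all } k\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $h''_t\succeq h'_t$, where $h'_t$ has $n$ arrivals. The last $n$ arrivals of
$h''_t$ form a history that dominates $h'_t$ in the order $\unrhd$. From this
history, $h''_t$ is obtained by repeatedly inserting a new first arrival. So
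(\ref{full}) holds if and only if (\ref{main}) is universal and such an insertion
never lowers the intensity.

a) Universality follows from Theorem~\ref{t1}. Inserting an arrival at $s$
replaces $K(s,t)a(h_s)$ by $K(s,t)\Lambda_0a(h_s)$. If $G[0,s)=0$, the two
vectors are proportional. Otherwise their quotient is increasing, by
Proposition~\ref{filter}~a). In both cases (\ref{bayes}) shows that the
conditional mean of $\lambda_{X_t}$ does not decrease.

b) By Theorem~\ref{t2}, universality means that $d(k)$ is increasing, and we
assume this. Let $h_t$ have $k$ arrivals, and insert a new first arrival at
$t_0$. Let $R$ and $R^+$ be the functions (\ref{R}) before and after the
insertion. If $u\ge t_0$ and $h_t$ has $j$ arrivals in $(0,u]$, then
\[
\frac{R^+(u)}{R(u)}=\frac{r(k)}{r(j)}
\exp\Big(-\int_u^t\big[d(N(y)+1)-d(N(y))\big]\,dy\Big).
\]
For $u<t_0$ the quotient is $r(0)$ times its value at $t_0$. Its infimum over
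$u$, $t_0$, $t$ and $h_t$ is $\theta_k$. Indeed, if $d(k+1)=d(0)$ the integral
vanishes. Otherwise $d(i+1)>d(i)$ for some $i\le k$, and the history can spend an
arbitrarily long time at level $i$ after $u$.

The posterior odds $z$ and $z^+$ of $\{X_t=1\}$, before and after the insertion,
therefore satisfy $z^+\ge\theta_kz$. Priors concentrated on one point $u<t$ and
one point beyond $t$ give every value $z>0$, with $z^+/z$ arbitrarily close to
$\theta_k$. So the insertion never lowers the intensity if and only if
\[
\lambda_0(k+1)-\lambda_0(k)\ge
\sup_{z>0}\Big\{d(k)\frac{z}{1+z}-d(k+1)\frac{\theta_kz}{1+\theta_kz}\Big\}.
\]
(This inequality gives $\lambda_0(k+1)\ge\lambda_0(k)$, so it also covers priors
under which $X_t$ is degenerate.) If $\theta_k=0$, the supremum is $d(k)$. If
$\theta_k>0$, then $\theta_k\le1$ and $d(k+1)=d(k)$, and the supremum is attained
at $z=\theta_k^{-1/2}$. In both cases it equals the right side of (\ref{add}).
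\end{proof}

Two questions are left open. For a fixed prior and $m\ge2$, we have shown only
that the hypotheses of Theorem~\ref{t1}~a) are sufficient. For $m\ge3$ and rates
that are neither log-concave in $x$ nor of product form, we have shown only that
the conditions of Theorem~\ref{t2} are necessary.

\end{document}
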